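\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bl}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fe}{\mathfrak{e}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Unique continuation and finite-time observers when the scalar diffusivity is Lipschitz in space and only measurable in time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study uniformly parabolic equations, in any dimension, with bounded lower order terms and diffusion matrix $\mu(t,x)B$. The scalar $\mu$ is Lipschitz in space and only measurable in time. The symmetric matrix $B$ is Lipschitz in space and $1/3$-H\"older in time. We prove that a solution which, at one instant, vanishes to infinite order at a point or vanishes on a set of positive measure, vanishes at that instant in the whole connected domain. If $B$ is independent of time and the domain is bounded and of class $C^2$, we also prove observability from every open set in every time $T\le1$, with cost $\exp(CT^{-1}\log(2/T))$. Both results cover isotropic diffusion with no continuity in time. For the spatial anthracnose model with such a diffusion, we obtain an observer which converges in finite time from the volumes measured on one plot, provided that the rot there responds to the disease.
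\end{abstract}

\section{Introduction}

Anthracnose is a fungal disease of coffee and other tropical crops. Treating it by feedback requires the inhibition rate $\theta$, which is hard to measure. Building on \cite{F}, Fotsa Mbogne, Houpa Danga and B\'ekoll\'e \cite{FHB} proposed to estimate $\theta$ from the berry volume $v$ and the rotten proportion $\rho$. On a field $U$ their model reads
\begin{align}
\partial_t\theta&=\alpha(1-w\theta)+\dv(A(t,x)\nabla\theta)&&\text{in }U,\label{m1}\\
\langle A\nabla\theta,n\rangle&=0&&\text{on }\partial U,\label{m2}\\
\partial_t\rho&=(\gamma_1\theta-\gamma_2\rho)\,v\,(1-\rho)&&\text{in }U.\label{m3}
\end{align}
The known bounded nonnegative functions $\alpha,w,\gamma_1,\gamma_2$ describe the climate and the treatment. Equation \eqref{m3} is the rot law used in their simulations. We will not need the equation of $v$.

The observers of \cite{FHB} converge asymptotically, and their authors point out that practice calls for convergence in finite time. They allow $A$ to be Lipschitz in $x$ and only measurable in $t$. They also assume that the eigenfunctions of the diffusion operator do not depend on time, their example being $A=\mu(t)B(x)$. In that example a change of time removes $\mu$. This is no longer possible if the weather acts differently on different parts of the field, that is, if $A=\mu(t,x)B(x)$.

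The difference of two solutions of \eqref{m1} solves an equation of the form
\begin{equation}\label{eq}
\partial_tu-\dv(A\nabla u)=b\cdot\nabla u+qu\qquad\text{in }(0,T)\times U.
\end{equation}
Whether partial measurements determine $\theta$ therefore depends on the following properties. We write $\Bl(x,r)$ for balls and $\|\cdot\|$ for the spatial $L^2$ norm.

\begin{definition}
\begin{enumerate}
\item[(i)] A function $f$ vanishes to infinite order at $x_0$ if $\int_{\Bl(x_0,r)}f^2=O(r^n)$ as $r\to0$, for every $n$. Equation \eqref{eq} has space-like strong unique continuation if, for $t_0>0$, the slice $u(t_0,\cdot)$ of a solution can do so only when it is zero in all of $U$.
\item[(ii)] Equation \eqref{eq}, with a boundary condition, is observable from $\omega\subset U$ in time $T$ with cost $K$ if $\|u(T)\|\le K\|u\|_{L^2((0,T)\times\omega)}$ for all solutions.
\end{enumerate}
\end{definition}

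The classical theory of both properties requires regularity in time. Observability goes back to Lebeau and Robbiano \cite{LR} and to Fursikov and Imanuvilov \cite{FI}. It holds for matrices Lipschitz in $(t,x)$ \cite{IY}. Measurable coefficients have been treated when they depend on $x$ alone in dimension one \cite{AE}, or on $t$ alone \cite{BGST}. Space-like strong unique continuation was developed in \cite{Poon,EF,Fe,AV,EFV}, for matrices Lipschitz in $x$ and at least $1/2$-H\"older in $t$. Koch and Tataru \cite{KT}, whose work is the closest to ours, lowered that exponent to $1/3$ and also allowed unbounded lower order terms. In dimension three and higher, Lipschitz continuity of the matrix in $x$ cannot be replaced by H\"older continuity \cite{Plis,KM}.

The aim of this paper is to show that \emph{the scalar factor of the diffusion matrix needs no regularity in time at all}. Let $A=\mu B$ be uniformly elliptic, with $\mu$ Lipschitz in $x$ and measurable in $t$, and let $b,q$ be bounded. Theorem \ref{T1} gives space-like strong unique continuation when $B$ is symmetric, Lipschitz in $x$ and $1/3$-H\"older in $t$. Theorem \ref{T2} gives observability on bounded $C^2$ domains when $B=B(x)$, with cost $\exp(CT^{-1}\log(2/T))$. Up to the logarithm, this is the optimal order for the heat equation \cite{M04}. To our knowledge both statements are new for $\partial_tu=\dv(\mu(t,x)\nabla u)$ in dimension three.

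The proofs rest on two ideas. First, we differentiate a weighted energy which does not contain $\mu$, so that only spatial derivatives of $\mu$ appear. This requires the time derivative of the weight to be, up to a small error, $\mu$ times a regular function. The natural way to achieve it is to replace $t$ by $\int_0^t\mu\,dt'$ in the weight, but that function lacks the second derivatives in $x$ which a Carleman weight needs. The second idea is to correct this local clock one spatial scale at a time. At frequency $\tau$ the correction costs a factor $\log\tau$, and smallness then propagates only over a distance of order $1/\log\tau$. This is just enough, because these distances have an infinite sum along a geometric sequence of frequencies.

The other ingredients are borrowed. The shifted Gaussian weight, and the way it gives information on one time slice, come from \cite{EF,Fe,EFV}. The exponent $1/3$ is that of \cite{KT}. The weight $e^{\lambda\psi}$ comes from \cite{FI}, the differential form of the commutator argument is in the spirit of \cite{Ph}, and the telescoping sum is that of \cite{M10}.

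Section \ref{S2} gives the assumptions, the energy identity and the clock. Section \ref{S3} treats observation at one instant. Section \ref{S4} treats observation from one plot and constructs the observer. Section \ref{S5} concludes.

\section{Diffusion without regularity in time}\label{S2}

All functions are real valued, and $U\subset\R^d$ is open and connected, with $d\ge1$. The first assumption is in force throughout.

\begin{assumption}\label{A1}
$A=\mu B$, where $\mu$ is a measurable scalar function and $B$ is a symmetric matrix. The coefficients $b,q$ are measurable. For some $M\ge1$,
\begin{gather*}
M^{-1}\le\mu\le M,\qquad M^{-1}I\le B\le MI,\qquad |b|+|q|\le M,\\
|\mu(t,x)-\mu(t,x')|\le M|x-x'|,\qquad |B(t,x)-B(t',x')|\le M\big(|x-x'|+|t-t'|^{1/3}\big).
\end{gather*}
\end{assumption}

The second one is used only where it is mentioned.

\begin{assumption}\label{A2}
$U$ is bounded and of class $C^2$, $B$ does not depend on $t$, and the boundary condition is either $\langle A\nabla u,n\rangle=0$ or $u=0$.
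\end{assumption}

We speak of the \emph{Dini case} if, in addition, $|\nabla\mu(t,x)-\nabla\mu(t,x')|\le\varpi(|x-x'|)$ for a nondecreasing $\varpi$ with $\sum_{j\ge0}\varpi(2^{-j})<\infty$. Constants may then depend on this sum. The symbol $\nabla$ always refers to $x$.

\subsection{Well-posedness and regularity}

A solution of \eqref{eq} is a weak solution in $C([0,T];L^2_{loc})\cap L^2(0,T;H^1_{loc})$. Under Assumption \ref{A2} we mean the usual variational solution, which exists and is unique for each $u(0)\in L^2(U)$. Put
\[
\cL=\dv(B\nabla\,\cdot\,),\qquad \cH(I\times\Omega)=H^1(I;L^2(\Omega))\cap L^2(I;H^2(\Omega)).
\]

\begin{proposition}\label{Preg}
Let $u$ solve \eqref{eq}.
\begin{enumerate}
\item[(i)] For $t_1>0$ and $\Omega\Subset U$ we have $u\in\cH((t_1,T)\times\Omega)$, and $|\partial_tu-\mu\cL u|\le C(|u|+|\nabla u|)$.
\item[(ii)] Under Assumption \ref{A2} one may take $\Omega=U$. If $T\le1$ and $\chi(t)$ is Lipschitz, with $\chi(0)=0$ and $|\chi'|\le16/T$, then
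\[
\|\partial_t(\chi u)\|_{L^2((0,T)\times U)}\le CT^{-1/2}\|u(0)\|.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Since $A$ is Lipschitz in $x$, the local energy estimate for difference quotients in $x$ gives $\nabla^2u\in L^2$ locally. The rest follows from $\dv(A\nabla u)=\mu\cL u+\langle B\nabla\mu,\nabla u\rangle$.

(ii) The boundary condition does not involve $\mu$. Let $\mathcal D\subset H^2(U)$ be the corresponding domain of $\cL$. For $y\in H^1(0,T;L^2)\cap L^2(0,T;\mathcal D)$ with $y(0)=0$, multiply $f=\partial_ty-\dv(A\nabla y)$ by $y-\cL y$. Gronwall's lemma bounds $y$ in $\cH$ by $C\|f\|_{L^2}$. The bound is uniform when $\mu$ is replaced by $1-\lambda+\lambda\mu$, $0\le\lambda\le1$. For $\lambda=0$ every $f\in L^2$ is attained, by the spectral theorem. By the method of continuity the same holds for $\lambda=1$.

Take $f=\chi'u+\chi(b\cdot\nabla u+qu)$. Uniqueness of variational solutions gives $y=\chi u$, and for $T\le1$ the energy estimate gives $\|f\|_{L^2}\le CT^{-1/2}\|u(0)\|$.
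\end{proof}

In the proofs we reverse time, so that $t=0$ is the instant at which the state is sought. Solutions then satisfy
\begin{equation}\label{back}
|\partial_tu+\mu\cL u|\le C(|u|+|\nabla u|),\qquad C=C(d,M).
\end{equation}
For a compactly supported Lipschitz function $g(x)$, integration by parts gives
\begin{equation}\label{energy}
\frac{d}{dt}\int g^2u^2\ge C^{-1}\int g^2|\nabla u|^2-C\int(g^2+|\nabla g|^2)u^2.
\end{equation}

\subsection{An identity without time derivatives of $\mu$}

We need the identity in two settings. In the first, the space is $\R^d$, $B$ is Lipschitz in $(t,x)$, and $u$ is supported in a fixed compact set. In the second, the space is a closed $C^{1,1}$ manifold with a fixed Lipschitz metric, $B$ is the inverse metric, and $\cL$ is the Laplace--Beltrami operator.

Let $\varphi$, $\nabla\varphi$ and $p$ be Lipschitz in $(t,x)$. Define
\begin{gather*}
X=\mu B\nabla\varphi,\qquad V=\langle B\nabla\varphi,\nabla\varphi\rangle-p,\qquad S=\cL+V,\\
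Z=\mu\cL\varphi+\partial_t\varphi-\mu p,\qquad W=2X\cdot\nabla V-\partial_tV,\\
Q(\xi)=4\sum_{i,j,l}B_{ij}\,\partial_iX_l\,\xi_j\xi_l+\big\langle(\partial_tB-2X\cdot\nabla B)\xi,\xi\big\rangle.
\end{gather*}
On the manifold, the last formula is the coordinate expression of $4\langle\nabla_\xi X,\xi\rangle$.

\begin{proposition}\label{Pid}
For $u\in\cH$ set $y=e^\varphi u$, $F=e^\varphi(\partial_tu+\mu\cL u)$, $\fd=\langle B\nabla y,\nabla y\rangle-Vy^2$ and $D(t)=\int\fd$. Then $D$ is absolutely continuous and
\begin{equation}\label{id}
D'=2\int\mu(Sy)^2-2\int(Zy+F)Sy+\int\big(Q(\nabla y)+Wy^2\big)-2\int\fd\dv X.
\end{equation}
\end{proposition}

\begin{proof}
By density of smooth functions in $\cH$,
\[
D'=\int\big(\langle\partial_tB\nabla y,\nabla y\rangle-y^2\partial_tV\big)-2\int\partial_ty\,Sy.
\]
Expanding $F$ gives $\partial_ty=2X\cdot\nabla y-\mu Sy+Zy+F$. Insert this expression, and use the following integrations by parts at fixed $t$:
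\begin{align*}
-2\int(X\cdot\nabla y)\cL y&=\int\Big(2\sum B_{ij}\partial_iX_l\,\partial_jy\,\partial_ly-\langle(X\cdot\nabla B)\nabla y,\nabla y\rangle-\langle B\nabla y,\nabla y\rangle\dv X\Big),\\
-2\int(X\cdot\nabla y)Vy&=\int(X\cdot\nabla V+V\dv X)y^2.\qedhere
\end{align*}
\end{proof}

\subsection{Construction of a local clock}

For $\tau\ge3$ put $\Lambda=\Lambda(\tau)=\log\tau$. In the Dini case one may take $\Lambda=1$ instead, here and in Section \ref{S3}. Suppose that $\mu$ is defined for all $x\in\R^n$. Let $\mu_\ell$ be its convolution in $x$ with a fixed even nonnegative mollifier, scaled to have support in $\Bl(0,\ell)$.

\begin{proposition}\label{Pclock}
Let $I$ be a time interval of length $h$. Let either $0<R\le1$ and $\nu=\mu_R$, or $R=1$ and $\nu=1$. There are functions $\widetilde\mu,m,\sigma$ on $I\times\R^n$, with $m=1$ and $\sigma=0$ at both ends of $I$, such that
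\begin{gather*}
\nu+\partial_t\sigma=\widetilde\mu\,m,\qquad|\widetilde\mu-\mu|\le CR/\tau,\qquad|\nabla\widetilde\mu|\le C,\\
|m-1|\le CR,\qquad|\nabla m|\le C\Lambda,\qquad|\partial_tm|\le C\Lambda R/h,\\
|\sigma|\le CRh,\qquad|\nabla\sigma|\le Ch,\qquad|\nabla^2\sigma|\le C\Lambda h/R.
\end{gather*}
The constant does not depend on $I$, $R$ or $\tau$.
\end{proposition}

\begin{proof}
Let $J=\lceil\log_2\tau\rceil$, $\ell_j=2^{-j}R$ and $h_j=2^{-j}h$. Put $\nu_0=\nu$ and $\nu_j=\mu_{\ell_j}$ for $1\le j\le J$. The norms
\[
[f]_j=\sup_{t,x}\big(|f|+\ell_j|\nabla f|+\ell_j^2|\nabla^2f|\big)
\]
decrease with $j$ and satisfy $[fg]_j\le C[f]_j[g]_j$. We have $[\nu_j]_j\le C$ and
\[
[\nu_j-\nu_{j-1}]_j\le\varepsilon_j\ell_j,\qquad\text{with}\quad\varepsilon_j\le C,\quad\sum_{j=1}^J\varepsilon_j\le C\Lambda.
\]
In general this follows from the Lipschitz bound, with $\varepsilon_j=C$. In the Dini case we can take $\varepsilon_j=C\varpi(2\ell_j)$ for $j\ge2$, since the difference of two mollifications annihilates affine functions.

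Start from $m_0=1$. At step $j$, cut $I$ into $2^j$ intervals of length $h_j$. On each such interval $I'$ let $\beta(t)$ be the tent function of height one which vanishes at the ends, and set
\[
m_j(t,x)=m_{j-1}(t,x)-\beta(t)\,\frac{\int_{I'}(\nu_j-\nu_{j-1})m_{j-1}\,dt'}{\int_{I'}\nu_j\beta\,dt'}.
\]
This choice ensures that, for every $x$,
\begin{equation}\label{mean}
\int_{I'}(\nu_jm_j-\nu_{j-1}m_{j-1})\,dt=0.
\end{equation}
The denominator divided by $h_j$ is bounded below and has bounded norm $[\,\cdot\,]_j$. Hence $[m_j-m_{j-1}]_j\le C\varepsilon_j\ell_j[m_{j-1}]_{j-1}$. It follows that $[m_j]_j\le\prod_i(1+C\ell_i)\le C$, and then that
\begin{gather*}
[m_j-m_{j-1}]_j+[\nu_jm_j-\nu_{j-1}m_{j-1}]_j\le C\varepsilon_j\ell_j,\\
|\partial_t(m_j-m_{j-1})|\le C\varepsilon_j\ell_j/h_j=C\varepsilon_jR/h.
\end{gather*}
Let $\sigma_j$ be the primitive in time of $\nu_jm_j-\nu_{j-1}m_{j-1}$ which vanishes at the left end of $I$. By \eqref{mean} it vanishes at the ends of every $I'$, so $[\sigma_j]_j\le C\varepsilon_j\ell_jh_j$. Take $\widetilde\mu=\nu_J$, $m=m_J$ and $\sigma=\sum_{j=1}^J\sigma_j$, and sum these estimates over $j$.
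\end{proof}

\section{Observation at a single instant}\label{S3}

\subsection{Design of the weight and a local alternative}

Let $\Omega'\Subset\Omega\Subset U$, and let $u\in\cH((0,T_0)\times\Omega)$ satisfy \eqref{back}. Put
\[
u_0=u(0,\cdot),\qquad E=\int_0^{T_0}\!\!\int_\Omega(u^2+|\nabla u|^2).
\]

\begin{proposition}\label{Palt}
There are $c,C,\tau_0>0$, depending only on $d$, $M$, $T_0$ and $\operatorname{dist}(\Omega',\partial\Omega)$, with the following property. For every $\tau\ge\tau_0$ and $x_0\in\Omega'$, with $r_\tau=c/\Lambda(\tau)$, at least one of these statements holds:
\begin{enumerate}
\item[(a)] $\int_{\Bl(x_0,r_\tau)}u_0^2\le e^{-\tau}E$;
\item[(b)] $\int_{\Bl(x_0,r)}u_0^2\ge\big(r/(Cr_\tau)\big)^{16\tau}E$ for $0<r\le r_\tau$, and $x_0$ is not a Lebesgue density point of $\{u_0=0\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: normalization.} An affine change of $x$ and the bi-Lipschitz change of time $t\mapsto\int_0^t\mu(t',x_0)\,dt'$ reduce us to
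\[
x_0=0,\qquad B(0,0)=I,\qquad\mu(t,0)=1.
\]
The assumptions are preserved with another $M$. Radii and integrals change by bounded factors, so it suffices to prove the alternative in the new variables with $e^{-2\tau}$ in (a). We extend $\mu$ to $\R^d$ by multiplying $\mu-1$ by a fixed cutoff equal to one near $0$. We write $\Bl_r=\Bl(0,r)$.

Let $\delta>0$ be small, and let $\tau$ be large in terms of $\delta$. In this proof we set
\[
R_0=\frac\delta\Lambda,\quad T=\frac{R_0^2}\tau,\quad k(t)=\Big(\frac tT\Big)^{1/6},\quad R(t)=\sqrt{\tau t}=R_0k^3,\quad\eta(t)=\delta k^2.
\]
Then $2T\le T_0$, $1/T\le e^\tau$, and
\begin{equation}\label{scales}
\Lambda R\le\eta,\qquad t^{1/3}\le\eta\qquad(0<t\le T).
\end{equation}
Fix $a\in(0,T/4]$ and translate time so that $u_0$ is the value of $u$ at $t=a$. We work on $[a,T]\times\Bl_{R_0}$. Constants never depend on $a$ or $\tau$, and they do not depend on $\delta$ until it is fixed in Step 3.

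\smallskip
\emph{Step 2: the weight.} On each block $[2^ia,2^{i+1}a]$ with $i\ge0$ and $2^ia<T$, apply Proposition \ref{Pclock} with radius $R(2^ia)$ and with $\nu$ the mollification of $\mu$ at that radius. The functions $m$ and $\sigma$ match at the ends of the blocks. Define
\[
s(t,x)=a+\int_a^t\widetilde\mu\,m\,dt'=a+\int_a^t\nu\,dt'+\sigma.
\]
We have $|\nu-1|\le C(|x|+R)$, $|\nabla\nu|\le C$, $|\nabla^2\nu|\le C/R$ and $\int_0^tdt'/R(t')=2t/R(t)$. Therefore
\begin{equation}\label{sest}
\begin{gathered}
|s/t-1|+|\partial_ts-1|\le C(|x|+R),\qquad|\nabla s|\le Ct,\\
|\nabla^2s|\le C\Lambda t/R,\qquad|\nabla\partial_ts|\le C\Lambda.
\end{gathered}
\end{equation}
For small $\delta$ we thus have $t/2\le s\le2t$. We also have $\mu\ge3/4$ and $I/2\le B\le3I/2$.

Next cut each block into equal intervals of length comparable to $(t/\eta)^{3/2}$, which is at most $t$ by \eqref{scales}. Let $\widetilde B$ be the piecewise affine interpolant of $B$ in time at these nodes. Since $\tau t=R^2\le\eta^2$,
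\begin{equation}\label{Best}
|\widetilde B-B|^2\le Ct/\eta\le C\eta/\tau,\qquad|\partial_t\widetilde B|\le C\eta/t,\qquad|\nabla\widetilde B|\le C.
\end{equation}
Let $0\le\chi(x)\le1$ be a standard cutoff supported in $\Bl_{R_0}$ and equal to one on $\Bl_{R_0/2}$. We apply Proposition \ref{Pid} to $\chi u$, with the matrix $\widetilde B$ and with
\[
\varphi=\Phi(s(t,x),x),\qquad p=m\,\Phi_s(s(t,x),x),\qquad\Phi(s,x)=\tau\Big(k(s)-\log\frac sT\Big)-\frac{|x|^2}{8s}.
\]
The purpose of the clock is the relation $\partial_t\varphi-\mu p=(\widetilde\mu-\mu)p$.

To compute the coefficients, put $z=1+|x|/R$. For a positive function $g(t)$, write $f=O(g)$ if $|f|\le Cz^Ng$ for some absolute integer $N\ge1$. Write $f=O_1(g)$ if $|f|+R|\nabla f|+t|\partial_tf|=O(g)$. Both notations are compatible with products. Moreover $x/R=O_1(1)$, and each power of $t$ is $O_1$ of itself. Proposition \ref{Pclock} and \eqref{scales}--\eqref{Best} show that
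\[
\frac st-1,\quad\frac{R\nabla s}t,\quad m-1,\quad\widetilde B-I\quad\text{are }O_1(\eta),
\]
and that $\mu-1$, $R\nabla\mu$ and $\tau(\widetilde\mu-\mu)$ are $O(\eta)$. In particular every fixed power of $s/t$ is $1+O_1(\eta)$. Now
\[
\Phi_s=-\frac\tau s\Big(1-\frac{k(s)}6\Big)+\frac{|x|^2}{8s^2},\qquad\nabla\varphi=-\frac x{4s}+\Phi_s\nabla s,\qquad\frac{R^2}{t^2}=\frac\tau t.
\]
It follows that
\begin{gather*}
\nabla\varphi=-\frac x{4t}+O_1\Big(\frac{\eta R}t\Big),\qquad p=\Phi_s(t,x)+O_1\Big(\frac{\eta\tau}t\Big),\\
V=\frac\tau t\Big(1-\frac k6\Big)-\frac{|x|^2}{16t^2}+O_1\Big(\frac{\eta\tau}t\Big).
\end{gather*}
Hence $X=-x/(4t)+O(\eta R/t)$ and $\nabla X=-I/(4t)+O(\eta/t)$. Using $tk'=k/6$, we obtain
\begin{equation}\label{coef}
\begin{gathered}
Z=-\frac d{4t}+O\Big(\frac\eta t\Big),\qquad\dv X=-\frac d{4t}+O\Big(\frac\eta t\Big),\\
Q(\xi)=-\frac{\langle\widetilde B\xi,\xi\rangle}t+O\Big(\frac\eta t\Big)|\xi|^2,\qquad W=\frac Vt+\frac{\tau k}{36t^2}+O\Big(\frac{\eta\tau}{t^2}\Big).
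\end{gathered}
\end{equation}

\smallskip
\emph{Step 3: almost monotonicity.} Here $y=e^\varphi\chi u$. Put $\fe=|\nabla y|^2+(\tau/t)y^2$. Since $\int ySy=-D$, the two terms $-d/(4t)$ cancel in \eqref{id}. Young's inequality and \eqref{coef} give
\[
D'+\frac Dt\ge\|Sy\|^2-4\|F\|^2+\frac{\tau k}{36t^2}\|y\|^2-\int O\Big(\frac\eta t\Big)\fe.
\]
We have $e^{2\varphi}|\nabla(\chi u)|^2\le O(1)\fe$ and $e^{2\varphi}|\nabla^2(\chi u)|^2\le2|\nabla^2y|^2+O(\tau/t)\fe$. From \eqref{back}, \eqref{Best} and $1\le\eta/t$ we get
\[
F^2\le\frac{C\eta}\tau|\nabla^2y|^2+O\Big(\frac\eta t\Big)\fe+CR_0^{-4}e^{2\varphi}(u^2+|\nabla u|^2)\mathbf 1_{\{|x|\ge R_0/2\}}.
\]
The elliptic $H^2$ estimate at fixed time gives $\|\nabla^2y\|^2\le C\|Sy\|^2+\int O(\tau/t)\fe$. So for large $\tau$ and some fixed $N$,
\begin{equation}\label{mono1}
D'+\frac Dt\ge\frac12\|Sy\|^2+\frac{\tau k}{36t^2}\|y\|^2-\frac{C\eta}t\int z^N\fe-\frac C{R_0^4}\int_{\Bl_{R_0}\setminus\Bl_{R_0/2}}e^{2\varphi}(u^2+|\nabla u|^2).
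\end{equation}
We take $N$ at least as large as all the exponents used so far.

Call $\{z^N\ge1/k\}$ the far region. It contains $\{|x|\ge R_0/2\}$, where $z\ge1+k^{-3}/2\ge1/k$. In the far region $1/t\le e^\tau z^{6N}$ and
\[
\varphi\le\tau\Big(3+6N\log z-\frac{(z-1)^2}{16}\Big).
\]
Thus $e^{2\varphi}$, multiplied by fixed powers of $z$, $\tau$, $1/t$ and $1/R_0$, is at most $e^{C\tau}$ there. Every error integral over the far region is therefore bounded by a quantity of the form
\[
\mathcal E(t)=e^{C\tau}\|u(t)\|^2_{H^1(\Bl_{R_0})}.
\]
Outside the far region we have $\eta z^N\le\delta k$ and $V\le C\tau/t$. Since $D\le t\|Sy\|^2+\|y\|^2/t$,
\[
\int\fe\le2D+\int\Big(2V+\frac\tau t\Big)y^2\le2t\|Sy\|^2+\frac{C\tau}t\|y\|^2+\mathcal E.
\]
The two negative terms in \eqref{mono1} are then at most $C\delta\big(\|Sy\|^2+\tau kt^{-2}\|y\|^2\big)+\mathcal E$ in absolute value, after increasing the constant in $\mathcal E$. We fix $\delta$ small enough to absorb the first part. This gives
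\[
(tD)'\ge\frac{\tau k}{72t}\|y\|^2-\mathcal E\ge\|y\|^2-\mathcal E.
\]
For $T/2\le t\le T$ we have $\varphi\le C\tau$ and $z\le3$, so $tD\le\mathcal E$. Integrate from $a$ to $t$ and average over these values of $t$. We obtain
\begin{equation}\label{mono2}
aD(a)+\int_a^{T/2}\|y\|^2dt\le e^{C\tau}E.
\end{equation}

Let $r_0=\kappa R_0$ and $a_0=r_0^2/\tau=\kappa^2T$, where $\kappa\le1/2$ will be fixed in the next step. The construction can be made for every $a\in(0,a_0]$, and we distinguish two cases.

\smallskip
\emph{Step 4: if $D(a)\ge0$ for some $a\le a_0$, then (a) holds.} Put $H(t)=\int\chi^2e^{-2\tau|x|/r_0}u^2$. By \eqref{energy},
\[
H'\ge-C(\tau/r_0)^2H-CR_0^{-2}e^{-\tau/\kappa}\|u\|^2_{L^2(\Bl_{R_0})}.
\]
Hence $H(a)\le e^{C\tau}(H(t)+e^{-\tau/\kappa}E)$ for $a_0\le t\le2a_0$. Let $K\ge1$. At these times and for $|x|\le Kr_0$ we have $\varphi\ge-\tau\log(4\kappa^2)-K^2\tau/4$. Splitting the integral at $|x|=Kr_0$ gives
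\[
H(t)\le(4\kappa^2)^{2\tau}e^{K^2\tau/2}\|y\|^2+e^{-2K\tau}\|u\|^2_{L^2(\Bl_{R_0})}.
\]
Average over $t\in[a_0,2a_0]$ and use \eqref{mono2}. For $\tau$ large in terms of $\kappa$ we have $1/a_0\le e^\tau$, so
\[
\int_{\Bl_{r_0}}u_0^2\le e^{2\tau}H(a)\le e^{C\tau}\Big((4\kappa^2)^{2\tau}e^{K^2\tau/2}+e^{-2K\tau}+e^{-\tau/\kappa}\Big)E,
\]
with $C$ independent of $K$ and $\kappa$. Choose $K$ large and then $\kappa$ small. The right-hand side is then at most $e^{-2\tau}E$.

\smallskip
\emph{Step 5: if (a) fails, then (b) holds.} By Step 4, $D(a)<0$ for every $a\le a_0$. At $t=a$ we have $s=a$, $\nabla s=0$ and $m=1$. So $y$ is a constant multiple of $y_a=\chi u_0e^{-|x|^2/8a}$, and $V\le\tau/a-|x|^2/(32a^2)$. Therefore
\begin{equation}\label{freq}
\int\Big(\frac a2|\nabla y_a|^2+\frac{|x|^2}{32a}y_a^2\Big)<\tau\int y_a^2\qquad(0<a\le a_0).
\end{equation}
The function $G(a)=\int y_a^2$ satisfies $aG'(a)=\int\frac{|x|^2}{4a}y_a^2\le8\tau G(a)$. Hence $G(a)\ge(a/a_0)^{8\tau}G(a_0)$. Since (a) fails, $G(a_0)\ge e^{-3\tau}E$. By \eqref{freq}, at least half of the integral $G(a)$ comes from $|x|^2\le64\tau a$. Taking $a=r^2/(64\tau)$ gives
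\[
\int_{\Bl_r}u_0^2\ge\frac12\Big(\frac r{8r_0}\Big)^{16\tau}e^{-3\tau}E\qquad(0<r\le r_0),
\]
which is the inequality in (b).

Finally, normalize the functions $x\mapsto y_a(\sqrt a\,x)$ in $L^2(\R^d)$. By \eqref{freq} they have bounded $H^1$ norms and bounded second moments, so they form a precompact family in $L^2(\R^d)$. If $0$ were a density point of $\{u_0=0\}$, they would tend to zero locally in measure as $a\to0$. This is impossible for a precompact family of unit vectors.
\end{proof}

\subsection{Space-like strong unique continuation}

We can now state the first main result. It requires no boundary condition.

\begin{theorem}\label{T1}
Under Assumption \ref{A1}, let $u$ solve \eqref{eq} and let $0<t_0\le T$.
\begin{enumerate}
\item[(i)] If $u(t_0,\cdot)$ vanishes to infinite order at a point of $U$, or vanishes on a set of positive measure, then $u(t_0,\cdot)=0$ in $U$.
\item[(ii)] In the Dini case, let $x_0\in\Omega\Subset U$ and $E=\int_{t_0/2}^{t_0}\int_\Omega(u^2+|\nabla u|^2)$. There are $r_1,C>0$, independent of $u$, such that if $E_1=\int_{\Bl(x_0,r_1)}u(t_0)^2$ is positive, then
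\[
\int_{\Bl(x_0,r)}u(t_0)^2\ge\Big(\frac r{r_1}\Big)^{C(1+\log_+(E/E_1))}E\qquad(0<r\le r_1/2).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Reverse time at $t_0$. By Proposition \ref{Preg}, Proposition \ref{Palt} applies with $T_0=t_0/2$.

(i) Let $x_0$ be a zero of infinite order, or a density point of the zero set. Take open sets $\Omega'\Subset\Omega\Subset U$, with $\Omega'$ connected and containing $x_0$. We may assume $E>0$. Use $\Lambda=\log\tau$, and call a point \emph{$\tau$-small} if (a) holds there. Statement (b) always fails at $x_0$, so $x_0$ is $\tau$-small for all $\tau\ge\tau_0$.

Fix $L>\max\{2,16\log(4C)\}$, with $C$ as in (b), and let $\tau\ge\max\{\tau_0,L\}$. Suppose that $x\in\Omega'$ is $L\tau$-small, and that $x'\in\Omega'$ satisfies $|x'-x|\le r_{L\tau}/2$. Then $x'$ is $\tau$-small. Otherwise (b) at $x'$, with $r=r_{L\tau}/2\ge r_\tau/4$, would give
\[
(4C)^{-16\tau}E\le\int_{\Bl(x',r)}u_0^2\le\int_{\Bl(x,r_{L\tau})}u_0^2\le e^{-L\tau}E,
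\]
which contradicts the choice of $L$.

Now
\[
\sum_{j\ge1}r_{L^j\tau}=\sum_{j\ge1}\frac c{j\log L+\log\tau}=\infty.
\]
Any point of $\Omega'$ can therefore be reached from $x_0$, along a path in $\Omega'$, by $n$ steps of lengths at most $r_{L^n\tau}/2,\dots,r_{L\tau}/2$, for some $n$. Since $x_0$ is $L^n\tau$-small, every point of $\Omega'$ is $\tau$-small. Covering $\Omega'$ by balls of radius $r_\tau$ gives
\[
\int_{\Omega'}u_0^2\le C(\log\tau)^de^{-\tau}E.
\]
Let $\tau\to\infty$, and then exhaust $U$ by such sets $\Omega'$.

(ii) Use $\Lambda=1$, so that $r_\tau$ is a constant $r_1$. For $\tau=\max\{\tau_0,1+\log_+(E/E_1)\}$ statement (a) fails, and (b) gives the result.
\end{proof}

Part (ii) is a form of the two-sphere one-cylinder inequality of \cite{EFV}. By part (i) and forward uniqueness, two solutions of \eqref{m1}--\eqref{m2} which agree at one positive time on a set of positive measure agree everywhere from then on.

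\section{Observation of the spatial model from one plot}\label{S4}

In this section Assumption \ref{A2} holds, $\omega\subset U$ is open and nonempty, and $\Lambda=\log\tau$. Constants depend only on $U$, $\omega$, $B$ and $M$, unless stated otherwise.

\subsection{The observability inequality}

\begin{proposition}\label{Pstep}
There are $\varepsilon,C_1,\tau_0>0$ such that, for $\tau\ge\tau_0$ and $T=T_\tau=\log\tau/(\varepsilon\tau)$, every solution of the time-reversed problem on $[0,T]$ satisfies
\begin{equation}\label{step}
\|u(0)\|^2\le e^{C_1\tau}\int_{T/16}^{15T/16}\!\!\int_\omega u^2+\frac12e^{-\tau}\|u(T)\|^2.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: removing the boundary.} Give $\overline U$ the metric $B^{-1}$. Its Laplace--Beltrami operator differs from $\cL$ by a first order operator with bounded coefficients, and the conormal condition is its Neumann condition. We use the following result of Burq and Moyano \cite[Section 3]{BM}. The double of a compact $W^{2,\infty}$ manifold with boundary and Lipschitz metric carries a $W^{2,\infty}$ structure and a Lipschitz metric, for which both copies are isometrically embedded.

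Let $\cM$ be this double. Extend $\mu$ evenly. Extend $u$ evenly in the Neumann case and oddly in the Dirichlet case. Green's formula on each copy shows that the Laplacian of the extension is in $L^2$. By Proposition \ref{Preg} and elliptic regularity, $u$ belongs to $\cH$ away from $t=T$, and it satisfies \eqref{back} on $\cM$. From now on gradients, norms and $\cL$ are those of $\cM$.

Fix a nonempty open set $\omega_0\Subset\omega$ in the first copy. There is $\psi\in C^{1,1}(\cM)$ with $0\le\psi\le1$ and $|\nabla\psi|\ge c>0$ outside $\omega_0$. Indeed, take a Morse function for a $C^1$-compatible smooth structure, move its finitely many critical points into $\omega_0$ by a diffeomorphism, and approximate it in $C^1$.

\smallskip
\emph{Step 2: the weight.} Embed $\cM$ in some $\R^n$ by a $C^{1,1}$ map. Extend $\mu(t,\cdot)$ to $\R^n$ by McShane's formula and truncation, which preserves measurability in $t$. Let $0<\varepsilon<1$, and cut $[0,T]$ into equal intervals of length between $1/(2\tau)$ and $1/\tau$. On each of them apply Proposition \ref{Pclock} with $R=1$ and $\nu=1$, and restrict the result to $\cM$. The clock $s=t+\sigma$ satisfies $\partial_ts=\widetilde\mu m$, and
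\begin{gather*}
|s-t|+|\nabla s|+|\widetilde\mu-\mu|\le C/\tau,\qquad|\nabla^2s|\le C\Lambda/\tau,\\
|m|\le C,\qquad|\nabla m|+|\nabla\partial_ts|\le C\Lambda,\qquad|\partial_tm|\le C\Lambda\tau.
\end{gather*}
In particular $|s-t|\le C\varepsilon T$. For $\lambda\ge1$ put
\[
G(s)=-16e^\lambda\tau\Big(\frac{2s}T-1\Big)^2,\qquad\varphi_1=G(s(t,x)),\qquad\varphi=\tau e^{\lambda\psi}+\varphi_1,\qquad p=m\,G'(s).
\]
We have $|G'(s)|\le C_\lambda\varepsilon\tau^2/\Lambda$ and $|G''|\le C_\lambda\varepsilon\tau^3/\Lambda^2$. Consequently
\begin{equation}\label{pert}
\begin{gathered}
|\nabla\varphi_1|+|\nabla^2\varphi_1|+|\partial_t\varphi-\mu p|\le C_\lambda\varepsilon\tau,\\
|p|+|\nabla p|+|\nabla\partial_t\varphi_1|\le C_\lambda\varepsilon\tau^2,\qquad|\partial_tp|\le C_\lambda\varepsilon\tau^3.
\end{gathered}
\end{equation}

\smallskip
\emph{Step 3: positivity.} Let $\zeta=\tau\lambda e^{\lambda\psi}\ge\tau$ and $\beta=\mu\lambda\zeta|\nabla\psi|^2$. We take $\varepsilon$ small in terms of $\lambda$. By \eqref{pert}, the coefficients in Proposition \ref{Pid} then satisfy, with $C$ independent of $\lambda$,
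\begin{gather*}
Q(\xi)\ge4\mu\lambda\zeta\langle\nabla\psi,\xi\rangle^2-C\zeta|\xi|^2,\qquad W\ge4\beta\zeta^2|\nabla\psi|^2-C\zeta^3,\\
|\dv X-\beta|+|Z-\beta|\le C\zeta,\qquad\big|V-\zeta^2|\nabla\psi|^2\big|\le\zeta^2/\lambda.
\end{gather*}
In \eqref{id} write $-2\beta\fd=\beta\fd-3\beta\fd$, and use
\[
-\int\beta\fd=\int\beta y\,Sy+\int y\langle\nabla\beta,\nabla y\rangle.
\]
We have $|\beta|+|\nabla\beta|+|Z|\le C_\lambda\tau$ and $|F|\le C_\lambda(|\nabla y|+\tau|y|)$. Completing the square gives
\[
2\mu(Sy)^2+(3\beta y-2Zy-2F)Sy+3y\langle\nabla\beta,\nabla y\rangle\ge-C_\lambda(|\nabla y|^2+\tau^2y^2).
\]
For $\tau$ large in terms of $\lambda$ we conclude that
\[
D'\ge\int\beta\big(|\nabla y|^2+3\zeta^2|\nabla\psi|^2y^2\big)-C\int\zeta\big(|\nabla y|^2+\zeta^2y^2\big),
\]
with $C$ still independent of $\lambda$. Fix $\lambda$ so large that the first integrand dominates the second outside $\omega_0$. Allowing constants to depend on this $\lambda$, we get
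\begin{equation}\label{glob}
D'\ge\|y\|^2-C\tau^3\int_{\omega_0}e^{2\varphi}(u^2+|\nabla u|^2).
\end{equation}

\smallskip
\emph{Step 4: integration.} We fix $\varepsilon$ small enough that, in addition, $\varphi\le0$ for $t\notin[T/4,3T/4]$, and $\varphi\ge3\tau/4$ on an interval $I_0$ of length $cT$ centred at $T/2$. This is possible because $|s-t|\le C\varepsilon T$. We take $\tau$ so large that $T\le1$, and we note that $1/T\le\tau$.

Multiply \eqref{glob} by a nonnegative cutoff in time, supported in $[T/8,7T/8]$ and equal to one on $[T/4,3T/4]$, and integrate. Since $|D|\le C\tau^2\int e^{2\varphi}(u^2+|\nabla u|^2)$,
\[
e^{3\tau/2}\int_{I_0}\|u\|^2\le e^{C\tau}\int_{T/8}^{7T/8}\!\!\int_{\omega_0}(u^2+|\nabla u|^2)+C\tau^3\int_0^T\|u\|_{H^1(\cM)}^2.
\]
By \eqref{energy} with $g=1$, the left-hand side is at least $cTe^{3\tau/2}\|u(0)\|^2$, and the last integral is at most $C\|u(T)\|^2$. By \eqref{energy} with cutoffs in space and time, the integral over $\omega_0$ is at most $CT^{-1}\int_{T/16}^{15T/16}\int_\omega u^2$. This proves \eqref{step} for large $\tau$.
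\end{proof}

The second main result follows. Its part (ii) will let the observer avoid differentiating the measurements.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\omega\subset U$ be open and nonempty. There is $C>0$ such that the following holds for all $0<T\le1$, with
\[
K(T)=\exp\Big(\frac CT\log\frac2T\Big).
\]
\begin{enumerate}
\item[(i)] Every solution of \eqref{eq} satisfies $\|u(T)\|\le K(T)\|u\|_{L^2((0,T)\times\omega)}$.
\item[(ii)] Suppose that $Y\in H^1(0,T;L^2(\omega))$ satisfies $\partial_tY=\Gamma u$, with $\Gamma$ measurable and $\Gamma\ge\Gamma_0>0$. Then $\|u(T)\|\le K(T)\|Y\|_{L^2((0,T)\times\omega)}$, where $C$ now depends also on $\Gamma_0$.
\item[(iii)] For every $y_0\in L^2(U)$ there is $f$ with $\|f\|_{L^2((0,T)\times\omega)}\le K(T)\|y_0\|$ such that the solution of
\[
\partial_ty-\dv(A\nabla y)=qy+\mathbf 1_\omega f,\qquad y(0)=y_0,
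\]
with the chosen boundary condition, satisfies $y(T)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We reverse time in (i) and (ii).

(i) Let $\tau\ge\tau_0$. Put $\tau^{(j)}=(1+1/C_1)^j\tau$, $t_0=0$ and $t_{j+1}=t_j+T_{\tau^{(j)}}$. Then $\sup_jt_j\le C\tau^{-1}\log\tau$. This is at most $T$ if $\tau=C_2T^{-1}\log(2/T)$ with $C_2$ large. Since $(C_1+1)\tau^{(j)}=C_1\tau^{(j+1)}$, inequality \eqref{step} on $[t_j,t_{j+1}]$ gives
\[
e^{-C_1\tau^{(j)}}\|u(t_j)\|^2-e^{-C_1\tau^{(j+1)}}\|u(t_{j+1})\|^2\le\int_{t_j}^{t_{j+1}}\!\!\int_\omega u^2.
\]
The norms $\|u(t_j)\|$ are bounded, so summing over $j$ proves (i).

(ii) On $[0,T_\tau]$ let $\chi$ be the piecewise affine cutoff which vanishes at the ends and equals one on $[T_\tau/16,15T_\tau/16]$. Integration by parts and Proposition \ref{Preg}(ii) give
\[
\Gamma_0\int_0^{T_\tau}\!\!\int_\omega\chi u^2\le\Big|\int_0^{T_\tau}\!\!\int_\omega Y\,\partial_t(\chi u)\Big|\le C\tau^{1/2}\|Y\|_{L^2((0,T_\tau)\times\omega)}\|u(T_\tau)\|.
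\]
With \eqref{step} and Young's inequality, this yields
\[
\|u(0)\|^2\le e^{C_3\tau}\int_0^{T_\tau}\!\!\int_\omega Y^2+e^{-\tau}\|u(T_\tau)\|^2.
\]
No condition on $Y(0)$ was used, so the same holds on translated intervals. We sum as in (i), with $C_3$ in place of $C_1$.

(iii) After reversal of time, the adjoint equation has the form \eqref{eq} and satisfies the same assumptions. The claim is the usual dual form of (i).
\end{proof}

\subsection{Design of a finite-time observer}

Suppose that $v$ and $\rho$ are measured on $(0,T)\times\omega$ only. Let $\overline\theta$ solve \eqref{m1}--\eqref{m2} with $\overline\theta(0)=0$. On the plot we can compute
\[
\Gamma=\gamma_1v(1-\rho),\qquad Y(t,x)=\rho(t,x)-\rho(0,x)-\int_0^t(\gamma_1\overline\theta-\gamma_2\rho)\,v\,(1-\rho)\,dt'.
\]
The function $Y$ is an integrated form of the correction term $\Phi_2$ of \cite{FHB}.

\begin{theorem}\label{T3}
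Let $U$, $A=\mu(t,x)B(x)$ and $q=-\alpha w\le0$ satisfy Assumptions \ref{A1} and \ref{A2}, and let $0<T\le1$. Assume that $\Gamma$ is bounded and that $\Gamma\ge\Gamma_0>0$ on $(0,T)\times\omega$. There is a linear operator $\mathcal R:L^2((0,T)\times\omega)\to L^2(U)$, determined by $A$, $\alpha w$ and $\Gamma$, with $\|\mathcal R\|\le K(T)$ and the following properties.
\begin{enumerate}
\item[(i)] For every initial state $\theta(0)$, the solution $\widehat\theta$ of \eqref{m1}--\eqref{m2} with
\[
\widehat\theta(T)=\overline\theta(T)+\mathcal RY
\]
equals $\theta$ on all of $U$ for all $t\ge T$.
\item[(ii)] If $Y$ is replaced by $Y+Y_1$, then $\|\widehat\theta(t)-\theta(t)\|\le K(T)\|Y_1\|_{L^2((0,T)\times\omega)}$ for all $t\ge T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u$ range over the solutions of \eqref{eq} with $b=0$, $q=-\alpha w$ and the conormal condition. By Theorem \ref{T2}(ii), the linear map
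\[
\Big(\int_0^t\Gamma u\,dt'\Big)\Big|_{(0,T)\times\omega}\longmapsto u(T)
\]
is well defined and has norm at most $K(T)$. Extend it by continuity to the closure of its domain, and by zero on the orthogonal complement. This defines $\mathcal R$.

The difference $u=\theta-\overline\theta$ is such a solution, and \eqref{m3} gives $Y=\int_0^t\Gamma u\,dt'$. Hence $\widehat\theta(T)=\theta(T)$, and (i) follows from uniqueness. Since $q\le0$, the $L^2$ norm of the error does not increase after time $T$. This gives (ii).
\end{proof}

\section{Conclusion and prospects}\label{S5}

For uniformly parabolic equations with Lipschitz coefficients in space and bounded lower order terms, the scalar factor of the diffusion matrix may be merely measurable in time. Space-like strong unique continuation holds if the remaining symmetric matrix is $1/3$-H\"older in time. Observability holds on bounded $C^2$ domains if that matrix is independent of time. In the latter setting the inhibition rate of the anthracnose model is recovered exactly, in any prescribed time, from one plot on which $\gamma_1v(1-\rho)$ is bounded below by a positive constant. The assumption of time-independent eigenfunctions made in \cite{FHB} is not needed.

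Nothing is claimed here for matrices whose anisotropy is merely measurable in time. We do not know whether the logarithm in $K(T)$ can be removed, or whether Theorem \ref{T1}(ii) holds without the Dini condition. Both restrictions come from the sum over scales in Proposition \ref{Pclock}. The numerical approximation of $\mathcal R$ also remains to be studied.

\begin{thebibliography}{99}\small

\bibitem{AE} G. Alessandrini, L. Escauriaza, Null-controllability of one-dimensional parabolic equations, \emph{ESAIM Control Optim. Calc. Var.} 14 (2008).

\bibitem{AV} G. Alessandrini, S. Vessella, Remark on the strong unique continuation property for parabolic operators, \emph{Proc. Amer. Math. Soc.} 132 (2004).

\bibitem{BGST} C. Bombach, F. Gabel, C. Seifert, M. Tautenhahn, Observability for non-autonomous systems, \emph{SIAM J. Control Optim.} 61 (2023).

\bibitem{BM} N. Burq, I. Moyano, Propagation of smallness and control for heat equations, \emph{J. Eur. Math. Soc.} 25 (2023).

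\bibitem{EF} L. Escauriaza, F. J. Fern\'andez, Unique continuation for parabolic operators, \emph{Ark. Mat.} 41 (2003).

\bibitem{EFV} L. Escauriaza, F. J. Fern\'andez, S. Vessella, Doubling properties of caloric functions, \emph{Appl. Anal.} 85 (2006).

\bibitem{Fe} F. J. Fern\'andez, Unique continuation for parabolic operators II, \emph{Comm. Partial Differential Equations} 28 (2003).

\bibitem{F} D. Fotsa, E. Houpa, D. B\'ekoll\'e, C. Thron, M. Ndoumb\'e, Mathematical modelling and optimal control of anthracnose, arXiv:1307.1754.

\bibitem{FHB} D. J. Fotsa Mbogne, D. E. Houpa Danga, D. B\'ekoll\'e, Nonlinear Luenberger-like observers for some anthracnose models, arXiv:1507.03261.

\bibitem{FI} A. V. Fursikov, O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{IY} O. Yu. Imanuvilov, M. Yamamoto, Carleman inequalities for parabolic equations in Sobolev spaces of negative order and exact controllability for semilinear parabolic equations, \emph{Publ. Res. Inst. Math. Sci.} 39 (2003).

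\bibitem{KT} H. Koch, D. Tataru, Carleman estimates and unique continuation for second order parabolic equations with nonsmooth coefficients, \emph{Comm. Partial Differential Equations} 34 (2009); arXiv:0704.1349.

\bibitem{LR} G. Lebeau, L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995).

\bibitem{KM} K. Miller, Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with H\"older continuous coefficients, \emph{Arch. Rational Mech. Anal.} 54 (1974).

\bibitem{M04} L. Miller, Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time, \emph{J. Differential Equations} 204 (2004).

\bibitem{M10} L. Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010).

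\bibitem{Ph} K. D. Phung, Carleman commutator approach in logarithmic convexity for parabolic equations, \emph{Math. Control Relat. Fields} 8 (2018).

\bibitem{Plis} A. Pli\'s, On non-uniqueness in Cauchy problem for an elliptic second order differential equation, \emph{Bull. Acad. Polon. Sci.} 11 (1963).

\bibitem{Poon} C.-C. Poon, Unique continuation for parabolic equations, \emph{Comm. Partial Differential Equations} 21 (1996).

\end{thebibliography}

\end{document}
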